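# A Sharp Spike–Efficacy Threshold for Backdoors in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Granziol (2026) related the efficacy of a backdoor in kernel ridge regression to a rank-one spike in the input Hessian. That law assumes that the poisons are clones and that the clean data can be ignored, and it describes one term of the Hessian at one point. We prove a law without either assumption, for the full Hessian averaged over clean inputs. The setting is an additive trigger, spherical data in dimension $p$, polynomially many samples, and a class of kernels that includes the Gaussian kernel. We compute the efficacy, the height $\Lambda$ of the spike and the width $\omega$ of the clean spectrum, with exact leading constants. When the kernel resolves cubic features, the squared overlap of the top eigenvector with the trigger is asymptotically $(1-\omega^2/\Lambda^2)_+$, and no estimator computed from the Hessian does better. For a kernel regularised at degree $d$, an attack of fixed efficacy is hidden if it needs far fewer than $p^{d/2}$ poisons, and exposed if it needs far more.

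## 1 Introduction

A backdoor attacker adds a fixed pattern to a few training inputs and relabels them. A defender who holds the trained model and some clean data can average the input Hessian of the loss and look for the pattern among its leading eigenvectors. In the experiments of Granziol (2026) this works for strong attacks, but the attack becomes effective before the pattern appears.

To explain the lag, that paper studies $m$ poisons at a single point $\zeta$ and neglects their interaction with the clean sample. Its main theorem is the identity $\|\nabla f(x_0)\|^2=R_k(x_0,\zeta)(\Delta f(x_0))^2$ at a triggered input $x_0$. For the Gaussian kernel, $R_k\to0$ as $x_0\to\zeta$, and this is interpreted as undetectability.

Three gaps separate this identity from the detector. Triggered inputs are about as far from each other as clean inputs are. The detector uses the whole Hessian, averaged over the data. Finally, visibility depends on the clean spectrum, which the identity does not describe. We close all three gaps in a standard high-dimensional model.

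**Contributions.**

- We determine the **efficacy of non-clustered poisons** in the presence of clean data (Theorem 3.2).
- We prove an **operator-norm spike–efficacy law for the full averaged Hessian** (Theorem 3.3).
- We locate the **visibility threshold**, compute the overlap above it, and prove a **matching bound for every estimator based on the Hessian** (Theorem 3.5).
- We give the resulting phase diagram for the Gaussian kernel, and the effect of a gradient penalty on it (Corollaries 3.7 and 3.8).

## 2 Related Work

The closest work is Granziol (2026), from which we take the detector and the idea of a quadratic spike–efficacy law. Exact efficacy formulae are known for ridge regression (Flynn & Granziol, 2025) and for generalised linear models (Flynn et al., 2026). Seddik & Seddik (2026) solve a population-level quadratic neuron aligned with the trigger. They obtain a saturating efficacy law, with trigger strength scaling as the poison fraction to the power $-1/4$, against $-1/2$ for a linear model. Hayase & Oh (2022) design attacks through the neural tangent kernel, and Zhu et al. (2026) recover clean features from the averaged gradient outer product of kernel regression. These results do not give a threshold for recovering a trigger from the Hessian of a nonlinear kernel predictor.

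Our setting is the polynomial regime of Ghorbani et al. (2021). The transition we find is of the type discovered by Baik et al. (2005). Its scale matches that of tensor unfolding (Richard & Montanari, 2014; Ben Arous et al., 2021; Szwagier et al., 2026). The last step of our proof applies the comparison method of Chatterjee (2005), in the Wiener-space form of Nourdin et al. (2014) and Koike (2019). We claim no novelty for that step. The new work is the reduction of poisoned kernel regression to a spiked random matrix.

## 3 Kernel Regression Model

**Data and kernel.** Inputs are uniform on $\mathbb S=\{x\in\mathbb R^p:\|x\|^2=p\}$. The clean sample consists of $n$ independent pairs with $y_i=f_*(x_i)+\sigma\varepsilon_i$. Here $\sigma>0$ is fixed and the $\varepsilon_i$ are standard Gaussian and independent of the inputs. Fix $g(t)=\sum_{l\ge0}g_lt^l$ with all $g_l>0$ and $g''(1)<\infty$, and let

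$$k(x,x')=\Big(\frac{\|x\|\|x'\|}{p}\Big)^{\iota}g\Big(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\Big).$$

We treat two cases together.

- **Normalised inputs:** $\iota=0$, $f_*$ is a fixed constant, and $V=\mathbb R^p$.
- **Homogeneous predictor:** $\iota=1$, $f_*(x)=\langle\beta_*,x\rangle$ with $\|\beta_*\|$ fixed, and $V=\beta_*^\perp$.

Let $\mathcal H_j\subset L^2(\mathbb S)$ be the spherical harmonics of degree $j$, and let $N_j=\dim\mathcal H_j$. The kernel has eigenvalue $\mu_j>0$ on $\mathcal H_j$, and $\sum_j\mu_jN_j=g(1)$. For fixed $j$, we have $N_j=(1+O(1/p))p^j/j!$ and $\mu_j\asymp p^{-j}$ (Ghorbani et al., 2021).

**Input curvature.** With $L(x,y)=\frac12(f(x)-y)^2$ and a fresh clean pair $(x,y)$, define

$$H(f)=\mathbb E\big[\nabla f(x)\nabla f(x)^\top+(f(x)-y)\nabla^2f(x)\big]\Big|_V .$$

This is $\mathbb E\nabla_x^2L$ compressed to $V$. The compression only removes the task direction, when there is one.

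### 3.1 Additive poison model

Fix a unit vector $u\in V$ and a strength $s$. The triggered version of $x$ is

$$z(x)=\sqrt p\,\frac{x+su}{\|x+su\|}.$$

The attacker triggers $m$ fresh uniform inputs to obtain $z_1,\dots,z_m$, and gives them a fixed label $y_t$ with $\bar y:=y_t-\mathbb Ef_*\ne0$. The poisoned predictor $f$ minimises

$$\sum_{i\le n}(f(x_i)-y_i)^2+\sum_{i\le m}(f(z_i)-y_t)^2+n\lambda\|f\|_k^2. \tag{1}$$

Let $f_0$ be the minimiser without the poisons, and put $H=H(f)$ and $H_0=H(f_0)$.

For an integer $d\ge2$, set $w_j=\mu_j/(\mu_j+\lambda)$ and define

$$\Gamma=\sum_{j=0}^d\frac{w_js^{2j}}{j!},\qquad \rho=\frac{m\Gamma}{n},\qquad \Delta=\bar y\,\frac{\rho}{1+\rho}.$$

**Assumption 3.1 (Polynomial scaling).** For fixed $d\ge2$ and $\delta>0$, as $p\to\infty$,

$$p^{-d}\lesssim\lambda\lesssim p^{-2},\qquad p^{d+\delta}\le n\le p^{1/\delta},\qquad p^\delta\le s^2\le p^{1-\delta},\qquad |\log\rho|=o(\log p).$$

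This is assumed throughout. The trigger is much shorter than the input, and $\Delta$ may range from $o(1)$ to $(1-o(1))\bar y$. All proofs are in Appendix A.

### 3.2 Efficacy and the spike in the averaged Hessian

**Theorem 3.2 (Efficacy without clustering).** For a fresh uniform input $x$,

$$f(z(x))=f_*(x)+\Delta+O_P(p^{-\delta/3}),\qquad f_0(z(x))=f_*(x)+O_P(p^{-\delta/3}).$$

Moreover, $\|f-f_*\|_{L^2}=O_P(p^{-\delta/3})$.

**Theorem 3.3 (Spike–efficacy law for the full Hessian).** Let

$$\Lambda=R\,\Delta^2,\qquad R=\frac1{\Gamma^2}\sum_{j=1}^d\frac{w_j^2s^{2j}}{(j-1)!}.$$

Then, in operator norm,

$$\|H-H_0-\Lambda uu^\top\|=O_P\Big(p^{-\delta/3}\Lambda+\sqrt{p\Lambda/n}\Big).$$

**Remark 3.4 (Comparison with cloned poisons).** We can write $\Delta=\bar y\,k_{\rm eff}\,m/(n\lambda+k_{\rm eff}m)$ with $k_{\rm eff}=\lambda\Gamma$. This has the form of the gain in Granziol (2026). However, $k_{\rm eff}\lesssim s^4/p^2\to0$, whereas the kernel between two poisons tends to $g(0)>0$. The clean data therefore change the poison budget by a power of $p$.

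The residual term also matters in the cloned model. For $f=A\exp(-\|x-\zeta\|^2/2\ell^2)$, the gradient vanishes at $\zeta$, but $\nabla_x^2L(\zeta,y)=A(y-A)\ell^{-2}I$. A small gradient at one point does not by itself establish invisibility.

### 3.3 The visibility threshold

Define

$$\omega=\frac{\sigma^2}{n}\Big(\sum_{j=2}^d\frac{w_j^4p^j}{(j-1)!}\Big)^{1/2},\qquad \tau=\frac\Lambda\omega .$$

Let $v_1$ be a unit top eigenvector of $H$. Let $\Omega=\max_P\|Pu\|^2$, where $P$ ranges over the projections onto the eigenspaces of $H$.

**Theorem 3.5 (Sharp threshold and optimality).** The following limits hold in probability.

1. If $\tau\to\infty$, then $\langle v_1,u\rangle^2\to1$. If $\tau\to0$, then $\Omega\to0$.

2. Suppose $\lambda=o(p^{-11/4})$ and $\tau\to\tau_*\in(0,\infty)$. Then both $\langle v_1,u\rangle^2$ and $\Omega$ tend to $(1-\tau_*^{-2})_+$, and
$$\frac{\lambda_{\max}(H)-\operatorname{tr}H/\dim V}{\omega}\to\mathcal L(\tau_*),\qquad \mathcal L(t):=\begin{cases}2,&t\le1,\\ t+1/t,&t>1.\end{cases}$$

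3. Let $u$ be uniform on the unit sphere of $V$. Every measurable unit-vector estimator $\hat u(H)$ satisfies $\mathbb E\langle\hat u(H),u\rangle^2\le\mathbb E\Omega$.

Thus, in each case above, $v_1$ is asymptotically optimal among all functions of $H$. Below the threshold, none of them correlates with the trigger.

**Remark 3.6 (The lag curve).** The critical efficacy $\Delta_c=\sqrt{\omega/R}$ does not depend on $m$. In part 2, the squared overlap is $(1-(\Delta_c/\Delta)^4)_++o_P(1)$. If $\Delta_c\ge|\bar y|$, the attack saturates before its trigger becomes visible.

### 3.4 Gaussian kernel and the hidden regime

For fixed $\ell^2/p$, the choice $g(t)=\exp(p(t-1)/\ell^2)$ gives $k(x,x')=\exp(-\|x-x'\|^2/2\ell^2)$ on $\mathbb S$. The next result holds for this kernel and for every other admissible $g$.

**Corollary 3.7 (Phase diagram).** Let $\lambda\asymp p^{-d}$ and $\rho\asymp1$. Then

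$$\frac mn\sim\frac{d!\,\rho}{w_ds^{2d}},\qquad \Lambda\sim\frac{d\cdot d!}{s^{2d}}\Delta^2,\qquad \tau\sim\frac{d\sqrt{(d-1)!}\,\Delta^2}{\sigma^2w_d\,\rho}\cdot\frac{m}{p^{d/2}}.$$

Take $n\asymp p^\alpha$ and $s^2\asymp p^\beta$, with $\alpha>d$ and $0<\beta<1$.

- If $\beta<\alpha/d-1/2$, the top eigenvector recovers the trigger.
- If $\beta>\alpha/d-1/2$, no estimator based on $H$ correlates with a uniformly random trigger.

For example, take $f_*=-1$, $y_t=1$, $\rho\to2$, $d=3$, $\alpha=3.3$ and $\beta=0.8$. Then of order $p^{0.9}$ poisons, among $p^{3.3}$ clean points, flip the sign of the prediction on almost every triggered input. No eigenvector of $H$ reveals the trigger.

The corollary also gives $s\asymp(m/n)^{-1/(2d)}$. With enough data, a fixed kernel can therefore be attacked with an exponent smaller than the $1/4$ that Seddik & Seddik (2026) obtain through feature learning.

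### 3.5 Gradient regularisation

**Corollary 3.8 (A gradient penalty changes only constants).** Let $\iota=0$, fix $\kappa\ge0$, and add $n\kappa\,\mathbb E_x\|\nabla f(x)\|^2$ to (1). Theorems 3.2, 3.3 and 3.5 hold with $w_j$ replaced by

$$w_j(\kappa)=\big(1+\lambda/\mu_j+\kappa j(p+j-2)/p\big)^{-1}.$$

In the setting of Corollary 3.7, at fixed efficacy, the penalty multiplies the required number of poisons by $1+\kappa dw_d+o(1)$. It multiplies $\tau$ by the square of this factor.

## 4 Conclusion

- **Theory.** A quadratic spike–efficacy law holds for the full averaged Hessian without clustered poisons. Visibility is decided by the ratio of the spike to the width of the clean spectrum.
- **Auditing.** At equal efficacy, a stronger trigger needs fewer poisons and leaves a smaller spike. A Hessian with no outlier does not certify a clean model.

The results assume spherical inputs, a constant or linear target, and $n\ge p^{d+\delta}$. For $p^{-11/4}\lesssim\lambda\lesssim p^{-2}$ we determine the order of the threshold but not its constant. The impossibility statement concerns recovery of $u$ from $H$. It does not cover testing whether poisoning occurred, or defences that use the training set or other statistics of $f$.

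## 5 Broader Impact

The threshold tells an auditor when a Hessian test is informative. It could also guide an attacker's choice of trigger strength, which is a reason to combine this test with checks on the training data.

## Appendix A: Proofs

### A.1 Conventions, tools and scales

Put $\eta=p^{-\delta/2}$. We write $X\prec Y$ if, for all $c,C>0$, we have $\mathbb P(|X|>p^cY)\le p^{-C}$ for large $p$. A vector or operator is $O_\prec(Y)$ if its norm is $\prec Y$. In particular, $\rho^{\pm1}\prec1$ and $|\Delta|^{\pm1}\prec1$. Operator norms are unmarked, and HS and tr denote the Hilbert–Schmidt and trace norms. The integer $J\ge 2d$ is a sufficiently large constant depending on $d$ and $\delta$.

We use the following standard facts.

**(T1)** Let $\xi_1,\dots,\xi_N$ be i.i.d. vectors in dimension polynomial in $p$, with $\|\xi_i\|^2\le K$ and $\Sigma=\mathbb E\xi_i\xi_i^*$. Then $\|\sum_i(\xi_i\xi_i^*-\Sigma)\|\prec K+\sqrt{KN\|\Sigma\|}$ (Tropp, 2012).

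**(T2)** For a standard Gaussian vector $\gamma$ and a family of $e^{O(p)}$ matrices $A$, the Hanson–Wright inequality and a union bound give

$$\mathbb E\max_A|\langle\gamma,A\gamma\rangle-\operatorname{tr}A|\lesssim\sqrt p\max_A\|A\|_{\rm HS}+p\max_A\|A\|.$$

The unit sphere has a $\zeta$-net of size at most $(3/\zeta)^p$. Maximising $a^\top Xa$ over the net instead of the sphere costs at most $2\zeta\|X\|$ (Vershynin, 2018).

**(T3)** A polynomial $h$ of bounded degree on $\mathbb S$ satisfies $\mathbb E\|h\|^4\lesssim(\mathbb E\|h\|^2)^2$ (Beckner, 1992). The Hilbert-valued case follows from the scalar case by Minkowski's inequality.

**(T4)** Let $Z$ be a GOE matrix on $V$, normalised by $\mathbb E[(a^\top Za)(a'^\top Za')]=2\langle a,a'\rangle^2/p$. For $t\ge0$, $\lambda_{\max}(Z+tuu^\top)\to\mathcal L(t)$ in probability (Benaych-Georges & Nadakuditi, 2011). By Gaussian concentration, the convergence also holds in mean.

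**(T5)** Take two independent orthogonally invariant symmetric matrices with norms $O_P(1)$, whose empirical spectral laws converge in probability to $\nu$ and $\nu'$. The empirical law of their sum converges in probability to $\nu\boxplus\nu'$ (Collins & Śniady, 2006). This law has no atoms if $\nu$ or $\nu'$ has none (Bercovici & Voiculescu, 1998).

**Lemma A.1 (Scales).** Let $\chi^2=\sum_{j\le d}w_j^2s^{2j}/j!$. Then $\chi^2\le\Gamma$ and $\Lambda\asymp\Delta^2\chi^2/\Gamma^2$. Hence $\sqrt\Lambda$, $\chi/\Gamma$ and $m\chi/n$ agree up to factors $p^{o(1)}$. Moreover,

$$\sum_{j\le d}w_j^2p^j\prec\eta^2m\chi^2,\qquad \lambda p\lesssim\eta^2\chi/\Gamma. \tag{2}$$

For each $2\le j\le d$,

$$w_{j-2}\asymp w_{j-1}\quad\text{or}\quad w_j\asymp w_{j-1}/p. \tag{3}$$

*Proof.* The first claims follow from the definitions. We have $w_j\asymp\min(1,p^{-j}/\lambda)$, which gives (3). Up to constants, $w_j$ decreases and $w_jp^j$ increases with $j$. Therefore

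$$\sum_{j\le d}w_j^2p^j\lesssim w_dp^d\le\eta^2nw_d\prec\eta^2m\Gamma w_d\lesssim\eta^2m\chi^2.$$

Next, $\chi\gtrsim s^2$ because $w_2\asymp1$. For $j\ge2$ we have $w_js^{2j}\lesssim(s^2/p)^j/\lambda$, and the terms with $j\le1$ are at most $s^2$. Thus $\Gamma\lesssim s^4/(\lambda p^2)$, and $\chi/\Gamma\gtrsim\lambda p^2/s^2\ge\eta^{-2}\lambda p$. ∎

Since $s^4\lesssim\Gamma\lesssim p^d$, we also have $m=o(n)$, $m^{-1/2}\prec\eta$ and $\sqrt\Lambda\prec\eta$.

### A.2 The clean and poisoned designs

Let $\psi_j(x)\in\mathcal H_j$ represent evaluation at $x$, so that $\|\psi_j(x)\|^2=N_j$. Let $Y_j=\psi_j(\sqrt p\,u)/\sqrt{N_j}$, and let $\Pi$ be the projection onto degrees at most $d$.

Let $T$ act on $\mathcal H_j$ by $t_j$, where $t_j=1$ for $j\le d$ and $t_j=(p^d\mu_j)^{1/2}$ for $j>d$. Write predictors as $f=T\theta$ with $\theta\in L^2$, and set $\phi(x)=(t_j\psi_j(x))_j$. For large $p$,

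$$f(x)=\langle\phi(x),\theta\rangle,\qquad \|\phi(x)\|^2\lesssim p^d,\qquad \mathbb E\phi\phi^*=T^2\preceq I.$$

The penalty is $\lambda\|f\|_k^2=\langle\theta,\mathsf R\theta\rangle$, where $\mathsf R$ acts by $\lambda t_j^2/\mu_j$. Put $D=(\Pi+\mathsf R)^{-1}$. It acts by $w_j$ in degrees $j\le d$, and by $1/(\lambda p^d)\lesssim w_d$ in higher degrees.

Let $\Phi$ and $\Phi_P$ have rows $\phi(x_i)$ and $\phi(z_i)$ respectively. Define

$$\hat\Sigma=\Phi^*\Phi/n,\qquad G=(\hat\Sigma+\mathsf R)^{-1},\qquad \bar\phi=\sum_{j\le d}\frac{s^j}{\sqrt{j!}}Y_j,\qquad \Xi=\Phi_P-\mathbf 1\bar\phi^*.$$

Note that $\|D^{1/2}\bar\phi\|^2=\Gamma$ and $\|D\bar\phi\|=\chi$. The next lemma replaces the cluster assumption.

**Lemma A.2 (Effective rank-one structure).** We have $\|\hat\Sigma-\Pi\|\prec\eta$ and $\|\Phi(I-\Pi)\|\prec\eta\sqrt n$. Moreover,

$$G=(I+O_\prec(\eta))D=D(I+O_\prec(\eta))=D^{1/2}(I+O_\prec(\eta))D^{1/2}, \tag{4}$$

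$$\|\Xi D^{1/2}\|\prec\eta\sqrt n,\qquad \|\Xi D\|\prec\eta\sqrt m\,\chi,\qquad \|\Phi_PD\|_{\rm HS}\prec\eta m\chi. \tag{5}$$

*Proof.* Subscripts denote restriction to a set of degrees.

*High degrees.* The kernel $\sum_{l\le J}g_lt^l$ has no harmonics above $J$. Hence the part of $k$ in degrees above $J$ is dominated, as a positive semidefinite kernel, by $\sum_{l>J}g_lt^l$. For two distinct clean points, or two distinct poisons, the normalised inner product satisfies $|t|\prec p^{-1/2}+s/\sqrt p\lesssim\eta$. Both Gram matrices of the dominating kernel therefore have norm $\prec1+n\eta^{J+1}\lesssim1$. It follows that $\|\Phi_{>J}\|^2\prec p^d$ and $\|\Xi_{>J}\|^2\prec p^d$.

*Clean design.* By (T1), $\|\Pi\hat\Sigma\Pi-\Pi\|\prec\sqrt{p^d/n}\le\eta$. For $d<j\le J$, (T1) gives $\|\Phi_j\|^2\prec p^{d-j}(n+p^j)\lesssim\eta^2n$. This proves the first two claims. Since $G=(D^{-1}+\hat\Sigma-\Pi)^{-1}$ and $\|D\|\lesssim1$, a Neumann series gives (4).

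*Poisoned design.* View $h\in\mathcal H_j$, $j\le J$, as a homogeneous harmonic polynomial. With $\varrho=\sqrt p/\|x+su\|=1+O(\eta)$,

$$h(z(x))=\varrho^j\sum_{l\le j}\frac{s^l}{l!}\partial_u^lh(x).$$

The term $l=j$ of the sum equals $s^jh(u)=s^j(N_j/p^j)^{1/2}\langle h,Y_j\rangle$. The other terms have $L^2$ norm $O(s^{j-1}\|h\|)$, because $\partial_u$ is bounded on harmonics of bounded degree; see (11) below. Thus

$$\mathbb E\Big(h(z)-\frac{s^j}{\sqrt{j!}}\langle h,Y_j\rangle\Big)^2\lesssim\eta^2s^{2j}\|h\|^2.$$

For $j\le d$, the rows of $\Xi_j$ have squared norm $O(p^j)$, so (T1) gives $\|\Xi_j\|^2\prec\eta^2ms^{2j}+p^j$. For $d<j\le J$ it gives

$$\|\Xi_j\|^2\prec p^{d-j}(ms^{2j}+p^j)\le\eta^2ms^{2d}+p^d.$$

Summing over the blocks,

$$\|\Xi D^{1/2}\|^2\prec\eta^2m\Gamma+p^d,\qquad \|\Xi D\|^2\prec\eta^2m\chi^2+\sum_{j\le d}w_j^2p^j.$$

Also $\|\Phi_PD\|_{\rm HS}^2\lesssim m\sum_{j\le d}w_j^2p^j$. Now (5) follows from (2) and $m\Gamma=\rho n$. ∎

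### A.3 Efficacy

*Proof of Theorem 3.2.* The clean solution is

$$\theta_0=f_*+\theta_{\rm b}+\mathcal A\varepsilon,\qquad \theta_{\rm b}=-G\mathsf Rf_*,\qquad \mathcal A=\sigma G\Phi^*/n.$$

Outside an event of probability $O(p^{-C})$ for every $C$, we have $\|\mathcal A\|\lesssim n^{-1/2}$, $\|\mathcal A\|_{\rm HS}\lesssim\eta$ and $\|\theta_{\rm b}\|\lesssim\lambda p\prec\eta\sqrt\Lambda$.

By (5), $\|\Phi_PD\|\prec\sqrt m\,\chi\prec\sqrt n$. Also $\|\Phi_P\|_{\rm HS}^2\lesssim mp^d$. Combining these bounds with (2), (4) and (5) gives

$$\|\Phi_P\theta_{\rm b}\|\prec\eta\sqrt m,\qquad \|\Phi_P\mathcal A\|\prec1,\qquad \|\Phi_P\mathcal A\|_{\rm HS}\prec\eta\min\big(\sqrt m,\sqrt{n\Lambda}\big). \tag{6}$$

By the Woodbury identity, the poisoned solution is

$$\theta=\theta_0+U(y_t\mathbf 1-\Phi_P\theta_0),\qquad U=\tfrac1nG\Phi_P^*\mathsf N,\qquad \mathsf N=\big(I+\tfrac1n\Phi_PG\Phi_P^*\big)^{-1}.$$

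Equations (4) and (5) give

$$\tfrac1n\Phi_PG\Phi_P^*=\tfrac\rho m\mathbf 1\mathbf 1^\top+O_\prec(\eta). \tag{7}$$

Since $\|\mathsf N\|\le1$, the resolvent identity yields $\mathbf 1^\top\mathsf N=\mathbf 1^\top/(1+\rho)+O_\prec(\eta\sqrt m)$.

Let $r=y_t\mathbf 1-\Phi_P(f_*+\theta_{\rm b})$. Because $u\in V$, we have $f_*(z(x))=f_*(x)+O_\prec(\eta)$, and $f_*(x)$ is subgaussian. Therefore

$$\|r\|\prec\sqrt m,\qquad \mathbf 1^\top\mathsf Nr=\frac{m\bar y}{1+\rho}+O_\prec(\eta m). \tag{8}$$

By (6), the same estimates hold with $r$ replaced by $r-\Phi_P\mathcal A\varepsilon$.

Now draw $m$ fresh triggered inputs, with design $\Phi_P'$. The bounds (5) and (6) hold for $\Phi'_P$, and (7) holds for $\frac1n\Phi'_PG\Phi_P^*$. Thus

$$\Phi'_P(\theta-\theta_0)=\Delta\mathbf 1+O_\prec(\eta\sqrt m),\qquad \Phi_P'(\theta_0-f_*)=O_\prec(\eta\sqrt m).$$

Only an $o_P(1)$ fraction of the coordinates of these errors can exceed $p^{-\delta/3}$ in absolute value. The coordinates are exchangeable, which proves the two pointwise claims.

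For the last claim, set $e^\star=(\Delta/\Gamma)D\bar\phi$. By (4), (5) and (8),

$$Ur=\tfrac1n(I+O_\prec(\eta))D(\bar\phi\mathbf 1^\top+\Xi^*)\mathsf Nr=e^\star+O_\prec(\eta m\chi/n).$$

Also $\|U\|_{\rm HS}\prec\eta m\chi/n\prec\eta\sqrt\Lambda$. Put $v_0=Ur+\theta_{\rm b}$ and $\mathcal A_P=-U\Phi_P\mathcal A$. Neither depends on $\varepsilon$. Using (6), we obtain

$$\begin{gathered}\theta-f_*=v_0+\mathcal A_P\varepsilon+\mathcal A\varepsilon,\qquad \|v_0-e^\star\|\prec\eta\sqrt\Lambda,\\ \|\mathcal A_P\|_{\rm HS}\prec\eta\sqrt\Lambda,\qquad \|\mathcal A_P\|_{\rm tr}\prec\eta^2\Lambda\sqrt n.\end{gathered} \tag{9}$$

Since $\|e^\star\|\asymp\sqrt\Lambda\prec\eta$, we conclude that $\|f-f_*\|_{L^2}\le\|\theta-f_*\|\prec\eta$. ∎

### A.4 The Hessian as a quadratic form

Let $e=f-f_*$. For a unit vector $a\in V$, write $x_a=\langle a,x\rangle$. Since $\partial_af_*=0$, averaging over the label noise gives $a^\top Ha=\mathbb E\,\partial_a^2F(x)$ with $F=e^2/2$.

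The function $F$ is homogeneous of degree $2\iota$. For a standard Gaussian vector $X$ and $p>2$, integration by parts gives $\mathbb E\partial_a^2F(X)=\mathbb E[F(X)(X_a^2-1)]$. Integrating out $S=\|X\|^2/p$, we obtain

$$a^\top Ha=\tfrac12\mathbb E\big[e(x)^2(c_1x_a^2-c_0)\big],\qquad c_i=\frac{\mathbb ES^{\iota+i}}{\mathbb ES^{\iota-1}}=1+O(1/p). \tag{10}$$

Comparison with the zero function in (1) shows that $\|f\|_k^2=O_P(1/\lambda)$. Also $\mu_j\le g(1)/N_{J+1}$ for $j>J$. Removing the degrees above $J$ from $e$ therefore changes (10) by $O_P(p^{1-(J+1)/2}/\lambda)$, uniformly in $a$. By (2), this is $O_P(\eta\Lambda)$ for large $J$.

Let $\bar T$ be $T$ followed by projection onto degrees at most $J$. Define operators $Q_a$, and symmetric matrices $B(v,v')$ on $V$, by

$$\langle v,Q_av'\rangle=a^\top B(v,v')a=\tfrac12\mathbb E\big[(\bar Tv)(\bar Tv')(c_1x_a^2-c_0\|a\|^2)\big].$$

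Then $H=B(\theta-f_*,\theta-f_*)+O_P(\eta\Lambda)$, and likewise for $H_0$ with $\theta_0$.

We next describe $Q_a$. For $h\in\mathcal H_j$, the polynomial $x_ah-\|x\|^2\partial_ah/(p+2j-2)$ is harmonic. Hence multiplication by $x_a$ equals $L_a+L_a^*$, where

$$L_ah=\frac{p}{p+2j-2}\,\partial_ah\in\mathcal H_{j-1}.$$

Summing over an orthonormal basis and using Euler's identity gives

$$\sum_b\|L_bh\|^2=\frac{pj}{p+2j-2}\|h\|^2. \tag{11}$$

Differentiating the harmonic polynomial $L_b^*h$ and projecting onto $\mathcal H_j$ gives, on $\mathcal H_j$,

$$L_aL_b^*=\frac{p\langle a,b\rangle I+(p+2j-2)L_b^*L_a-2L_a^*L_b}{p+2j}. \tag{12}$$

Consequently, for unit $a$, the only non-zero blocks of $Q_a$ are the following, with $j\le J$:

- the block $(j,j)$, equal to $t_j^2(\vartheta_jL_a^*L_a+\vartheta_j'I)$, where $\vartheta_j=1+O(1/p)$ and $\vartheta'_j=O(1/p)$ do not depend on $a$;
- the block $(j-2,j)$, equal to $\frac12c_1t_{j-2}t_jL_a^2$, and its adjoint.

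Applying (11) and Cauchy–Schwarz to each block shows that

$$\|B(v,v')\|_{\rm HS}\lesssim\|\bar Tv\|\,\|\bar Tv'\|. \tag{13}$$

Let $Q_a^\circ$ denote $Q_a$ without the terms $\vartheta_j'I$. Those terms contribute only multiples of the identity to $B$.

### A.5 The spike–efficacy law

*Proof of Theorem 3.3.* Write $e^\star=\sum_{j\le d}b_jY_j$, where $b_j=\Delta w_js^j/(\Gamma\sqrt{j!})$. Then $\Lambda=\sum_jjb_j^2\asymp\sum_jb_j^2$.

The $Y_j$ are the orthonormal polynomials of $x_u$. Each fixed moment of $x_u$ equals the Gaussian moment up to $O(1/p)$, so the Hermite recurrence gives

$$u^\top B(e^\star,e^\star)u=\sum_jjb_j^2+\sum_{j\ge2}\sqrt{j(j-1)}\,b_jb_{j-2}+O(\Lambda/p).$$

By (3), $\min(|b_{j-2}|,|b_j|)\lesssim\eta|b_{j-1}|$, so the second sum is $O(\eta\Lambda)$. For unit $a\perp u$, we have $\mathbb E[x_a\mid x_u]=0$ and $\mathbb E[x_a^2\mid x_u]=(p-x_u^2)/(p-1)$. Hence $B(e^\star,e^\star)=\Lambda uu^\top+O(\eta\Lambda)$.

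Put $v=v_0+\mathcal A_P\varepsilon$ and $H_\varepsilon=B(\mathcal A\varepsilon,\mathcal A\varepsilon)$. By (9) and (13),

$$H=H_\varepsilon+\Lambda uu^\top+2B(v,\mathcal A\varepsilon)+O_P(p^{-\delta/3}\Lambda).$$

To bound the cross term, condition on all inputs. For a fixed $h$ and unit $a$, the variable $\langle Q_ah,\mathcal A\varepsilon\rangle$ is centred Gaussian with variance $O(\|h\|^2/n)$. Taking the maximum over a $1/4$-net gives

$$\mathbb E_\varepsilon\|B(h,\mathcal A\varepsilon)\|\lesssim\|h\|\sqrt{p/n}. \tag{14}$$

This bounds $B(v_0,\mathcal A\varepsilon)$ by $O_P(\sqrt{p\Lambda/n})$.

The conditional mean of $B(\mathcal A_P\varepsilon,\mathcal A\varepsilon)$ has norm $\lesssim\|\mathcal A_P\|_{\rm tr}\|\mathcal A\|\prec\eta^2\Lambda$. For its fluctuation we use Gaussian decoupling. If $F$ is a symmetric bilinear map and $\varepsilon'$ is an independent copy of $\varepsilon$, then

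$$\mathbb E\|F(\varepsilon,\varepsilon)-\mathbb EF(\varepsilon,\varepsilon)\|\le\mathbb E\|F(\varepsilon+\varepsilon',\varepsilon-\varepsilon')\|=2\,\mathbb E\|F(\varepsilon,\varepsilon')\|.$$

Apply this to the symmetrisation of $B(\mathcal A_P\,\cdot,\mathcal A\,\cdot)$. By (14), the fluctuation has expected norm $\lesssim\|\mathcal A_P\|_{\rm HS}\sqrt{p/n}$. We have shown that

$$H=H_\varepsilon+\Lambda uu^\top+O_P\big(p^{-\delta/3}\Lambda+\sqrt{p\Lambda/n}\big). \tag{15}$$

Finally, $\|\theta_{\rm b}\|\prec\eta\sqrt\Lambda$, so (13) and (14) show that $H_0-H_\varepsilon$ obeys the same error bound. ∎

### A.6 The clean spectrum

Given a standard Gaussian vector $\gamma$ and symmetric matrices $A_a$ that are quadratic in $a\in V$, define a symmetric matrix $W$ by

$$a^\top Wa=\langle\gamma,A_a\gamma\rangle-\operatorname{tr}A_a. \tag{16}$$

**Lemma A.3 (Gaussian model of the bulk).** There are a random scalar $c$ and a standard Gaussian $\gamma\in\Pi L^2$ such that

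$$H_\varepsilon=cI+\omega W+o_P(\omega),\qquad\text{where } A_a=\frac{\sigma^2}{n\omega}\Pi DQ_a^\circ D\Pi.$$

Uniformly over unit $a,a'$, the off-diagonal blocks of $A_a$ have HS norm $O(p^{-3/4})$, and

$$\|A_a\|\lesssim\frac1{n\omega}\lesssim\frac1p,\qquad p\operatorname{tr}(A_aA_{a'})=\langle a,a'\rangle^2+o(1).$$

*Proof.* *Step 1: block sizes.* Let $\nu_j$ be the eigenvalue of $TD$ on $\mathcal H_j$. Then $\nu_j=w_j$ for $j\le d$, and $\nu_j^2\lesssim w_d^2p^{d-j}$ for $d<j\le J$. Put $q_j=\nu_j^2p^{j/2}$. From the definition of $\omega$,

$$p\lesssim n\omega,\qquad q_j\lesssim n\omega,\qquad \|\bar TD\|_{\rm HS}^2\lesssim K:=n\omega p^{d/2}.$$

The block $(j,j)$ of $DQ_a^\circ D$ has norm $O(\nu_j^2)$ and rank at most $N_{j-1}$. Its HS norm is therefore $O(q_j/\sqrt p)$. The block $(j-2,j)$ has rank at most $N_{j-2}$, so its HS norm is $O(\sqrt{q_{j-2}q_j/p})$. Thus $\tilde A_a=\sigma^2DQ_a^\circ D/(n\omega)$ satisfies

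$$\|\tilde A_a\|\lesssim1/(n\omega),\qquad \|\tilde A_a\|_{\rm HS}\lesssim p^{-1/2}. \tag{17}$$

For $j\le d$, (3) gives $\min(q_{j-2},q_j)\lesssim p^{-1/2}q_{j-1}$. This proves the bound on the off-diagonal blocks of $A_a$.

By (12), on $\mathcal H_{j-1}$ the operator $L_aL_{a'}^*$ equals $(1+O(1/p))\langle a,a'\rangle I$ plus a bounded operator of rank at most $2N_{j-2}$. Hence

$$\operatorname{tr}_{\mathcal H_j}(L_a^*L_aL_{a'}^*L_{a'})=\|L_aL_{a'}^*\|^2_{{\rm HS}(\mathcal H_{j-1})}=N_{j-1}\big(\langle a,a'\rangle^2+O(1/p)\big).$$

Multiply by $p\,\vartheta_j^2\sigma^4w_j^4/(n\omega)^2$ and sum over $2\le j\le d$. By the definition of $\omega$, the result is $\langle a,a'\rangle^2+O(1/p)$. Degree one and the off-diagonal blocks contribute $O(p^{-1/2})$ to $p\operatorname{tr}(A_aA_{a'})$.

*Step 2: the conditional mean is nearly scalar.* Let $M=\mathbb E_\varepsilon H_\varepsilon$, so that

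$$a^\top Ma=\frac{\sigma^2}{n}\operatorname{tr}(Q_aG\hat\Sigma G).$$

By rotation invariance, $\mathbb EM$ is a multiple of $I$.

Write $\phi=\phi(x_i)$. Let $\hat\Sigma'=\hat\Sigma-\phi\phi^*/n$, and define $G'$ and $M'$ from $\hat\Sigma'$. Put $h_1=G'\phi$, $h_2=G'\hat\Sigma'G'\phi$ and $\pi=(1+\langle\phi,G'\phi\rangle/n)^{-1}\le1$. The Sherman–Morrison formula gives

$$G\hat\Sigma G-G'\hat\Sigma'G'=\frac{\pi^2}{n}\Big(1+\frac{\langle h_1,\hat\Sigma'h_1\rangle}{n}\Big)h_1h_1^*-\frac\pi n(h_1h_2^*+h_2h_1^*).$$

Consider the event $\|\hat\Sigma'-\Pi\|\le\sqrt\eta$, which does not involve $x_i$. On this event $\langle h_1,\hat\Sigma'h_1\rangle\lesssim p^d\le n$, so (13) gives

$$\|M-M'\|_{\rm HS}\lesssim n^{-2}\big(\|\bar Th_1\|^2+\|\bar Th_2\|^2\big).$$

On the same event, each $\bar Th_l$ has the form $\bar TDC\phi$, where $C$ is bounded and independent of $x_i$. Split $\phi=\phi_{\le J}+\phi_{>J}$ and average over $x_i$.

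- The norm of $\bar TDC\phi_{\le J}$ has second moment $O(K)$, and hence fourth moment $O(K^2)$ by (T3).
- The squared norm of $\bar TDC\phi_{>J}$ is always $O(p^d)$ and has mean $O(Kp^{d-J-1})$. The fourth moment of the norm is therefore also $O(K^2)$.

The complementary event has probability $O(p^{-C'})$ for every $C'$. It is negligible, because $\|G\|,\|G'\|\le\|\mathsf R^{-1}\|\lesssim1/\lambda$ makes $M$ and $M'$ polynomially bounded. The Efron–Stein inequality now yields

$$\mathbb E\|M-\mathbb EM\|_{\rm HS}^2\lesssim n^{-3}K^2=\omega^2p^d/n\le\eta^2\omega^2.$$

*Step 3: the centred part.* By Lemma A.2, with high probability the operator

$$\mathcal O=(\Pi\hat\Sigma\Pi)^{-1/2}\Pi\Phi^*/\sqrt n$$

is defined, with the inverse taken on $\Pi L^2$. It satisfies $\mathcal O\mathcal O^*=\Pi$ and $\Phi^*/\sqrt n=\mathcal O+O_\prec(\eta)$. By (4),

$$\mathcal A=\sigma n^{-1/2}D\mathcal O',\qquad \mathcal O'=\mathcal O+O_\prec(\eta).$$

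Up to a multiple of $I$, the matrix $(H_\varepsilon-M)/\omega$ has the form (16), with Gaussian vector $\varepsilon$ and matrices $\mathcal O'^*\tilde A_a\mathcal O'$. By (17), replacing $\mathcal O'$ with $\mathcal O$ changes these matrices by $O_\prec(\eta/\sqrt p)$ in HS norm and by $O_\prec(\eta/p)$ in operator norm. By (T2), the resulting change in (16) has operator norm $o_P(1)$. Conditionally on the inputs, $\gamma=\mathcal O\varepsilon$ is standard Gaussian in $\Pi L^2$. ∎

The next lemma is the application of the Chatterjee and Nourdin–Peccati–Viens comparison mentioned in Section 2. We include the argument for completeness. The *spectral measure at $u$* of a symmetric matrix puts mass $\|Pu\|^2$ on the eigenvalue with eigenprojection $P$.

**Lemma A.4 (Comparison with the GOE).** Let $W$ have the form (16). Suppose that $\|A_a\|=o(1/p)$ and $p\operatorname{tr}(A_aA_{a'})=\langle a,a'\rangle^2+o(1)$, uniformly over unit $a,a'$. Then, in probability, $\|W\|\to2$, $\lambda_{\max}(W+tuu^\top)\to\mathcal L(t)$ for each $t\ge0$, and the spectral measure of $W$ at $u$ tends to the semicircle law on $[-2,2]$.

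*Proof.* By (T2), $\mathbb E\|W\|=O(1)$. Fix a $\zeta$-net $\mathcal N$ with $\zeta\le1/4$, and put $C_{aa'}=2\langle A_a\gamma,A_{a'}\gamma\rangle$. We have $\|A_aA_{a'}\|_{\rm HS}=o(p^{-3/2})$ and $\|A_aA_{a'}\|=o(p^{-2})$. So (T2) gives

$$\mathbb E\max_{a,a'\in\mathcal N}\big|C_{aa'}-2\langle a,a'\rangle^2/p\big|=o(1/p). \tag{18}$$

Let $F_a=a^\top Wa$ and $F^0_a=a^\top Za$, with $Z$ an independent GOE matrix. For fixed $b>0$, let

$$\varphi(F)=\frac1{bp}\log\sum_{a\in\mathcal N}\exp\big(bp(F_a+t\langle a,u\rangle^2)\big).$$

This is within $\log(3/\zeta)/b$ of $\max_{a\in\mathcal N}(F_a+t\langle a,u\rangle^2)$, and $\sum_{a,a'}|\partial_{aa'}\varphi|\le2bp$. Gaussian integration by parts, in the form $\mathbb E[F_ah(\gamma)]=\mathbb E\langle A_a\gamma,\nabla h(\gamma)\rangle$, gives

$$\frac{d}{dv}\mathbb E\varphi\big(\sqrt vF+\sqrt{1-v}F^0\big)=\frac12\sum_{a,a'}\mathbb E\big[\partial_{aa'}\varphi\cdot(C_{aa'}-2\langle a,a'\rangle^2/p)\big].$$

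By (18), this is $o(1)$ uniformly in $v\in(0,1)$. Let $p\to\infty$, then $b\to\infty$, then $\zeta\to0$. With (T4), we obtain $\mathbb E\lambda_{\max}(W+tuu^\top)\to\mathcal L(t)$.

The Gaussian Poincaré inequality bounds the variance of this eigenvalue by

$$4\,\mathbb E\sup_{\|a\|=1}\|A_a\gamma\|^2\le16\,\mathbb E\max_{a\in\mathcal N}\|A_a\gamma\|^2=O(1/p).$$

The inequality is the net bound applied to each quadratic form $a\mapsto\langle h,A_a\gamma\rangle$, and the last estimate is (18). This proves convergence in probability. Taking $t=0$ for both $W$ and $-W$ gives $\|W\|\to2$.

For $t>1$, the top eigenvalue $\hat z$ of $W+tuu^\top$ exceeds $\|W\|$ with probability tending to one. It then solves $u^\top(\hat z-W)^{-1}u=1/t$. Hence, for every real $z=t+1/t>2$,

$$u^\top(z-W)^{-1}u\to\frac1t=\frac{z-\sqrt{z^2-4}}2=:G_{\rm sc}(z).$$

A compactly supported law is determined by its Stieltjes transform on a half-line, so the spectral measure converges to the semicircle law. ∎

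### A.7 The threshold

*Proof of Theorem 3.5.* Combining (15) with Lemma A.3 gives

$$\frac{H-cI}{\omega}=W+\tau uu^\top+o_P(1+\tau)+O_P\Big(\sqrt{\frac{\tau p}{n\omega}}\Big). \tag{19}$$

Here $p/(n\omega)=O(1)$, and $\|W\|=O_P(1)$ by (T2).

*Part 2.* The hypothesis $\lambda=o(p^{-11/4})$ forces $d\ge3$ and $w_3p^{1/4}\to\infty$. Hence $n\omega/p\to\infty$. The error in (19) is then $o_P(1)$, and Lemma A.4 applies. Each diagonal entry of $W$ is centred with variance $O(1/p)$, so $\operatorname{tr}H/\dim V=c+o_P(\omega)$. This proves the eigenvalue limit.

By the Sherman–Morrison formula, the spectral measure of (19) at $u$ converges to the law with Stieltjes transform $G_{\rm sc}/(1-\tau_*G_{\rm sc})$.

If $\tau_*\le1$, this law has no atom, so $\Omega\to0$.

If $\tau_*>1$, its only atom lies at $\tau_*+1/\tau_*$ and has mass $1-\tau_*^{-2}$. The rest of the law is supported on $[-2,2]$. By interlacing, the second eigenvalue of (19) is at most $2+o_P(1)$. The atom is therefore carried by $v_1$ alone, and all other eigenspaces have uniformly vanishing overlap with $u$.

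*Part 1.* If $\tau\to\infty$, then (19) gives $(H-cI)/\Lambda=uu^\top+o_P(1)$, so $\langle v_1,u\rangle^2\to1$.

If $\tau\to0$, then (19) equals $W+o_P(1)$. The law of $W$ is orthogonally invariant, so its spectral measure at $u$ has the same limits as its empirical spectral law. It suffices to show that every subsequence has a further subsequence along which the empirical law has a deterministic limit without atoms.

Write $W=W_1+W_2+W_3+W_{\rm off}$. The first three terms come from the diagonal blocks of $A_a$ in degree one, degree two and degrees at least three, and the last from the off-diagonal blocks. The matrix $W_1$ is a rank-one matrix plus $O(1/p)I$. By Lemma A.3 and polarisation, $\mathbb E\|W_{\rm off}\|_{\rm HS}^2\lesssim p^2p^{-3/2}=o(p)$. Neither term affects the limiting empirical law.

Pass to a subsequence along which $\sigma^2w_2^2p/(n\omega)\to r_*\in[0,1]$, and let $\mathsf s$ denote a standard semicircular variable.

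The degree-two part of $\gamma$ is a multiple of $x^\top Z_0x$, where $Z_0$ is the traceless part of a GOE matrix. Thus $\|L_a\gamma_2\|^2=(1+O(1/p))\,p\,a^\top Z_0^2a$. The empirical law of $W_2$ therefore tends to the law of $r_*(\mathsf s^2-1)$.

If $d=2$, then $W_3=0$ and $r_*=1$. Otherwise, let $\omega_3$ be defined like $\omega$, with the sum starting at $j=3$. The matrices defining $(\omega/\omega_3)W_3$ have norm $O(p^{-3/2})$, and they satisfy the trace condition by Step 1 of Lemma A.3. By Lemma A.4 and orthogonal invariance, the empirical law of $W_3$ tends to the law of $\sqrt{1-r_*^2}\,\mathsf s$.

The matrices $W_2$ and $W_3$ are independent and orthogonally invariant, and at least one of their limits has no atoms. By (T5), the limit for $W$ has no atoms. Hence $\Omega\to0$.

*Part 3.* The pair $(u,H)$ has the same law as $(Ou,OHO^\top)$ for every orthogonal map $O$ of $V$. Let $P_i$ be the eigenprojections of $H$. Let $S=\sum_i\pm P_i$ with independent uniform signs, and let $O$ be an independent Haar orthogonal matrix.

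Then $OS$ is Haar and independent of $(u,H)$, and $SHS^\top=H$. With $v=O^\top\hat u(OHO^\top)$, a unit vector that does not depend on the signs,

$$\mathbb E\langle\hat u(H),u\rangle^2=\mathbb E\langle v,Su\rangle^2=\mathbb E\sum_i\langle P_iv,P_iu\rangle^2\le\mathbb E\max_i\|P_iu\|^2.\qquad∎$$

### A.8 The corollaries

*Proof of Corollary 3.7.* Here $w_j\asymp1$ for all $j\le d$, so the term $j=d$ dominates each of $\Gamma$, $R$ and $\omega$. In particular,

$$\Gamma\sim\frac{w_ds^{2d}}{d!},\qquad \omega\sim\frac{\sigma^2w_d^2p^{d/2}}{n\sqrt{(d-1)!}}.$$

Substitution gives the three formulae and $\tau\asymp p^{\alpha-d\beta-d/2}$. Now apply parts 1 and 3 of Theorem 3.5. ∎

*Proof of Corollary 3.8.* For $\iota=0$, the gradient of $f$ is tangent to $\mathbb S$. Writing $f_j$ for the component of $f$ in $\mathcal H_j$,

$$\mathbb E\|\nabla f\|^2=\sum_j\frac{j(p+j-2)}{p}\|f_j\|^2.$$

The penalty therefore adds to $\mathsf R$ a bounded non-negative operator that is scalar on each $\mathcal H_j$ and annihilates the constant $f_*$. The new $D$ acts by $w_j(\kappa)$ in degrees $j\le d$.

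Apart from rotation invariance, the proofs use the penalty only through the following properties:

- $w_j\le1$ and $w_j\asymp\min(1,p^{-j}/\lambda)$ for $j\le d$;
- $D\lesssim w_d$ in degrees above $d$;
- $\|\mathsf Rf_*\|\lesssim\lambda p$ and $\|\mathsf R^{-1}\|\lesssim1/\lambda$;
- $\|f\|_k^2=O_P(1/\lambda)$.

All of these remain true. Finally, $w_d/w_d(\kappa)=1+\kappa dw_d+o(1)$. At fixed $\rho$, Corollary 3.7 gives $m\propto w_d^{-1}$ and $\tau\propto w_d^{-2}$ to leading order, which proves the last claim. ∎
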